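# Consistency of Query Allocation in Extractive QA: A Short Proof by Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-Defer systems for extractive question answering (EQA) train a router on a surrogate loss, and need a guarantee that this training also reduces the true allocation cost. Montreuil et al. (2024) give such a guarantee in the form of an $(\mathcal R,\mathcal G)$-consistency bound. We give a short proof of it. After the data distribution is reweighted by the costs, routing each endpoint of the answer span is an ordinary classification problem, to which the hypothesis of the theorem applies directly. The proof needs no Bayes-optimal rejector, no pointwise calibration bound and no Jensen inequality over inputs. We also correct two slips in the printed statement and show that the resulting scale factor cannot be reduced.

## 1 INTRODUCTION

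In EQA, a model answers a question by marking a span in a passage. A small local model is cheap but often wrong, while remote experts are more accurate and cost more. *Learning-to-Defer* (L2D) trains a *rejector* to choose among these agents. The cost of that choice is discontinuous in the rejector's scores, so training minimizes a cost-weighted cross-entropy instead.

Theorem 1 of Montreuil et al. (2024) justifies this substitution. It assumes a consistency bound for multiclass classification and deduces one for deferral. Both bounds concern expected risks, but the published argument passes through individual inputs. It identifies the best agent at each input, localizes the hypothesis there, rescales it by an input-dependent factor, and integrates the resulting nonlinear inequality.

We avoid this detour. For each endpoint, we place the cost weights in a distribution on input–agent pairs and apply the hypothesis once, to that distribution. The scale factor in the theorem is the total mass of the weights.

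## 2 RELATED WORK

**Consistency Bounds.** We use the class-dependent bounds of Awasthi et al. (2022). Mao et al. (2023b) establish them for the cross-entropy family. In the theorem studied here such a bound is a hypothesis, so our proof does not rely on their result.

**Learning-to-Defer.** Two-stage deferral with several experts is due to Mao et al. (2023a). Mao et al. (2024) use the weights adopted below and separate the predictor's regret from the rejector's. Their bound covers power functions $\Gamma$ and rejector classes that can select every agent, with a worst-case cost constant. Montreuil et al. (2024, 2025) state bounds for general $\Gamma$ with an input-dependent scale. The expected total weight, which is our scale, already appears in the top-$k$ bound of Montreuil et al. (2026) for symmetric, complete and regular classes.

The construction closest to ours in this literature is that of Cortes et al. (2026). They define a distribution on input–expert pairs with the same conditional probabilities as ours. They keep the original input marginal, so their loss retains an input-dependent weight. We move that weight into the marginal.

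**Cost-Sensitive Reductions.** Absorbing costs into the distribution is a classical idea, which we take from Zadrozny et al. (2003). Abe et al. (2004) expand multiclass examples into weighted input–label pairs, and Beygelzimer et al. (2005) obtain guarantees scaled by the expected sum of costs. Kitagawa et al. (2021) use a change of measure for surrogate risks in weighted binary classification.

**Contributions.** (i) We observe that this reweighting also preserves minimizability gaps up to scale, which gives a short, self-contained proof of the EQA consistency theorem. (ii) The proof does not require every agent to be selectable, the endpoints to be conditionally independent, or $\Gamma$ to be monotone. (iii) We show that the expected total weight is the smallest scale for which the theorem holds in general.

## 3 PRELIMINARIES

**Extractive QA.** Let $(X,Y)\sim\mathcal D$, where $X\in\mathcal X$ is a question with its context and $Y=(Y^{\rm start},Y^{\rm end})$ is the answer span. The index $i$ always ranges over $\{\text{start},\text{end}\}$. A predictor $g=(g^{\rm start},g^{\rm end})$ belongs to a class $\mathcal G$, and $\mathcal G^i=\{g^i:g\in\mathcal G\}$. The two components may share parameters.

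**Regret.** Consider a loss $L$ and a hypothesis $h$ in a class $\mathcal H$. Let $\mathcal C_L(h,x)$ be its expected loss given $X=x$. The risk, best-in-class risk and minimizability gap are

$$
\mathcal E_L(h)=\mathbb E\,\mathcal C_L(h,X),\qquad
\mathcal E^*_L(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E_L(h),\qquad
\mathcal U_L(\mathcal H)=\mathcal E^*_L(\mathcal H)-\mathbb E\inf_{h\in\mathcal H}\mathcal C_L(h,X).
$$

Consistency bounds involve only the following combination, which we call the *regret*. The term $\mathcal E_L^*$ cancels in it:

$$
\Delta_L(h):=\mathcal E_L(h)-\mathcal E^*_L(\mathcal H)+\mathcal U_L(\mathcal H)
=\mathbb E\sup_{h'\in\mathcal H}\big[\mathcal C_L(h,X)-\mathcal C_L(h',X)\big].\tag{1}
$$

We write $\Delta^Q_L$ when the distribution is $Q$ rather than $\mathcal D$. As the original statement presupposes, pointwise infima are measurable and bounds are asserted for hypotheses of finite risk.

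**Multiclass Losses.** Let $\mathcal A=\{0,\dots,J\}$ with $J\ge1$. A score function $f:\mathcal X\times\mathcal A\to\mathbb R$ selects $f(x)=\arg\max_j f(x,j)$, with a fixed rule for ties. Set $\ell_{01}(f,x,j)=\mathbf 1\{f(x)\ne j\}$. For $\nu\ge0$ and $\Psi=\sum_k e^{f(x,k)-f(x,j)}$, set

$$
\Phi^\nu_{01}(f,x,j)=\begin{cases}(\Psi^{1-\nu}-1)/(1-\nu),&\nu\ne1,\\ \log\Psi,&\nu=1.\end{cases}
$$

## 4 ALLOCATION AS REWEIGHTED CLASSIFICATION

### 4.1 The Allocation Problem

**Setting.** Agent $0$ is the predictor $g$, and agents $1,\dots,J$ are fixed experts $m_j$. Given $\alpha_j,\beta_j\ge0$, their costs at endpoint $i$ are

$$
c^i_0(x,y)=\mathbf 1\{g^i(x)\ne y^i\},\qquad
c^i_j(x,y)=\alpha_j\mathbf 1\{m^i_j(x)\ne y^i\}+\beta_j\quad(j\ge1).
$$

A rejector is a pair of score functions $r=(r^{\rm start},r^{\rm end})\in\mathcal R=\mathcal R^{\rm start}\times\mathcal R^{\rm end}$.

**Definition 1** (Deferral losses; Montreuil et al., 2024). *With $\tau^i_j=\sum_{q\ne j}c^i_q$, the true and surrogate deferral losses are*

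$$
\ell_{\rm def}(g,r,x,y)=\sum_i c^i_{r^i(x)}(x,y),\qquad
\Phi^\nu_{\rm def}(r,x,y)=\sum_i\sum_{j\in\mathcal A}\tau^i_j(x,y)\,\Phi^\nu_{01}(r^i,x,j).
$$

The regret $\Delta_{\ell_{\rm def}}(g,r)$ is taken over $\mathcal G\times\mathcal R$. The regret $\Delta_{\Phi^\nu_{\rm def}}(r)$ is taken over $\mathcal R$ with $g$ fixed, and $\Delta_{c_0}(g^i)$ is taken over $\mathcal G^i$.

**Expected Weights.** Let $\eta^i_j(x)$ and $\bar\tau^i_j(x)$ be the expectations of $c^i_j$ and $\tau^i_j$ given $X=x$. Define

$$
S(x)=\sum_i\|\bar\tau^i(x)\|_1,\qquad
Z_i=\mathbb E\|\bar\tau^i(X)\|_1,\qquad
Z=\sum_iZ_i=\mathbb E\,S(X).
$$

### 4.2 Theoretical Guarantees

**Theorem 1** ($(\mathcal R,\mathcal G)$-consistency). *Fix $\nu\ge0$ and a concave function $\Gamma:\mathbb R_+\to\mathbb R_+$. Suppose that, for each $i$, every $f\in\mathcal R^i$ and every distribution $Q$ on $\mathcal X\times\mathcal A$,*

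$$
\Delta^Q_{\ell_{01}}(f)\le\Gamma\big(\Delta^Q_{\Phi^\nu_{01}}(f)\big).\tag{2}
$$

*Then, for every $\mathcal D$, every $(g,r)\in\mathcal G\times\mathcal R$ and every positive $z\ge Z$,*

$$
\Delta_{\ell_{\rm def}}(g,r)\le z\,\Gamma\!\left(\frac{\Delta_{\Phi^\nu_{\rm def}}(r)}{z}\right)+\sum_i\Delta_{c_0}(g^i).\tag{3}
$$

The proof is in Appendix A.1. The idea is to draw an input–agent pair $(x,j)$ with weight $\bar\tau^i_j(x)$ and treat $j$ as a class label. Cheaper agents are then more likely labels. Up to the common factor $Z_i$, the two classification regrets in (2) equal the routing regret and the surrogate regret at endpoint $i$.

**Corollary 1** (Bayes-consistency). *Assume also that $\Gamma$ is continuous at $0$ with $\Gamma(0)=0$. Let $(g_k,r_k)$ satisfy $\Delta_{c_0}(g^i_k)\to0$ for each $i$ and $\Delta_{\Phi^\nu_{\rm def}}(r_k)\to0$, where the surrogate uses the costs of $g_k$. Then $\Delta_{\ell_{\rm def}}(g_k,r_k)\to0$.*

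This follows from (3) with $z=2J\big(1+\sum_{j\ge1}(\alpha_j+\beta_j)\big)$, which bounds $Z$ for every predictor. For unrestricted classes the minimizability gaps vanish, so these regrets are the usual excess risks.

### 4.3 Relation to the Original Statement

The printed theorem of Montreuil et al. (2024) is false if read literally, because of two slips. Theorem 1 corrects both.

**Direction of the Hypothesis.** The printed hypothesis is $\Delta_{\Phi^\nu_{01}}\ge\Gamma(\Delta_{\ell_{01}})$. The proof in their Appendix A.4 assumes the bound for every distribution and applies it with $\Gamma$ on the surrogate side, as in (2). This is also the form assumed by Mao et al. (2024).

**The Scale.** The printed conclusion is (3) with $z=S(x)$, where the input $x$ remains free after all risks have been averaged. Theorem 1 covers each of the following readings.

- It gives the bound with the average scale $\mathbb E\,S(X)$ and with the worst-case scale $\sup_xS(x)$.
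- It gives the printed bound at every $x$ with $S(x)\ge\mathbb E\,S(X)$.
- Applied to $\mathcal D$ conditioned on $X=x$, it gives the bound for conditional regrets with scale $S(x)$.

A zero scale in these readings means that the costs vanish almost surely, and the left side of (3) is then zero. The next result shows that both corrections are necessary.

**Proposition 1** (Sharpness). *There are agent costs, classes, a rejector $r$ and a non-decreasing concave $\Gamma$ satisfying (2) with the following property. For every $\mathcal D$ with $Z>0$, inequality (3) is an equality at $z=Z$ and fails for all $0<z<Z$. In particular, it can fail at $z=S(x)$. Under the printed direction of the hypothesis, (3) can fail for every $z>0$.*

The proof is in Appendix A.2.

### 4.4 Comparison with the Pointwise Proof

We keep two steps of the original argument: separating the regret of $g$, and using concavity to combine the two endpoints. Its rewriting of the deferral loss reduces to the identity $\bar\tau^i_k-\bar\tau^i_j=\eta^i_j-\eta^i_k$. Three other steps disappear.

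1. **Finding the Bayes rejector.** We compare with an arbitrary competitor and never evaluate an infimum. The class $\mathcal R^i$ therefore need not be able to select every agent.
2. **Localizing the hypothesis.** We use (2) as an inequality between expected risks, at just two distributions.
3. **Integrating a nonlinear bound.** To reach the scale $Z$, the pointwise argument needs joint concavity of $(s,u)\mapsto s\Gamma(u/s)$ and Jensen's inequality in both variables. In our proof, $\Gamma$ never appears under an integral.

## 5 CONCLUSION

The consistency bound for EQA allocation is the multiclass bound evaluated at two cost-weighted distributions, plus the regret of the predictor. This view gives a short proof and identifies the expected total weight as the sharp scale.

## A APPENDIX

### A.1 Proof of Theorem 1

*Proof.* **Reweighting.** Define a distribution $Q_i$ on $\mathcal X\times\mathcal A$ by

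$$
Z_i\,Q_i(dx,j)=\bar\tau^i_j(x)\,\mathcal D_X(dx),
$$

taking any point mass if $Z_i=0$. Write out (1) under $Q_i$ and move the nonnegative density of the input marginal inside the supremum. For $L\in\{\ell_{01},\Phi^\nu_{01}\}$, this gives

$$
Z_i\,\Delta^{Q_i}_L(r^i)=\mathbb E_{X\sim\mathcal D_X}\sup_{f\in\mathcal R^i}\sum_{j\in\mathcal A}\bar\tau^i_j(X)\big[L(r^i,X,j)-L(f,X,j)\big].\tag{4}
$$

**The surrogate loss.** Put $t_i=\Delta^{Q_i}_{\Phi^\nu_{01}}(r^i)$. Since $\mathcal R$ is a product, summing (4) over $i$ gives

$$
\sum_iZ_it_i=\Delta_{\Phi^\nu_{\rm def}}(r).\tag{5}
$$

**The true loss.** We have $\bar\tau^i_j=\sum_q\eta^i_q-\eta^i_j$. For $L=\ell_{01}$, the sum over $j$ in (4) therefore equals

$$
\bar\tau^i_{f(X)}(X)-\bar\tau^i_{r^i(X)}(X)=\eta^i_{r^i(X)}(X)-\eta^i_{f(X)}(X).
$$

Replacing $g$ by any $g'\in\mathcal G$ changes only the cost of agent $0$, and lowers $\eta^i_0(x)$ by at most

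$$
\delta^i(x):=\eta^i_0(x)-\inf_{h\in\mathcal G^i}\Pr[h(x)\ne Y^i\mid X=x]\ \ge0 .
$$

So a competitor that uses $g'$ and routes endpoint $i$ with $f\in\mathcal R^i$ has conditional cost at least $\eta^i_{f(x)}(x)-\delta^i(x)$ at that endpoint. By (1) and (4),

$$
\begin{aligned}
\Delta_{\ell_{\rm def}}(g,r)
&\le\sum_i\mathbb E\Big[\sup_{f\in\mathcal R^i}\big(\eta^i_{r^i(X)}(X)-\eta^i_{f(X)}(X)\big)+\delta^i(X)\Big]\\
&=\sum_iZ_i\,\Delta^{Q_i}_{\ell_{01}}(r^i)+\sum_i\Delta_{c_0}(g^i).
\end{aligned}\tag{6}
$$

**Applying the hypothesis.** Use (2) at each $Q_i$, the fact that $(z-Z)\Gamma(0)\ge0$, and then concavity:

$$
\sum_iZ_i\,\Delta^{Q_i}_{\ell_{01}}(r^i)\le\sum_iZ_i\,\Gamma(t_i)+(z-Z)\,\Gamma(0)\le z\,\Gamma\Big(\frac1z\sum_iZ_it_i\Big).
$$

Together with (5) and (6), this is (3). $\square$

### A.2 Proof of Proposition 1

*Proof.* Take $J=1$, $\alpha_1=\beta_1=0$, $\mathcal G=\{g\}$ and $\nu=1$. Let each $\mathcal R^i$ consist of all measurable score functions. For this class and every $Q$,

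$$
\Delta^Q_{\ell_{01}}(f)\le\sqrt{2\,\Delta^Q_{\Phi^1_{01}}(f)}
$$

(Mao et al., 2023b, Theorem 3.1 and the discussion following it). A 0–1 regret is at most $1$, so (2) holds with $\Gamma(t)=\min\{1,\sqrt{2t}\}$.

Here $\bar\tau^i=(0,\eta^i_0)$, so $Z=\sum_i\mathbb E\,\eta^i_0(X)$. Let $r^i(x,0)=1$ and $r^i(x,1)=0$ for all $x$ and $i$. This rejector never defers, although deferring is free. Also, $\Phi^1_{01}(r^i,x,1)=\log(1+e)$, while $\inf_f\Phi^1_{01}(f,x,1)=0$. Hence

$$
\Delta_{\ell_{\rm def}}(g,r)=Z,\qquad
\Delta_{\Phi^1_{\rm def}}(r)=Z\log(1+e)\ge Z,\qquad
\Delta_{c_0}(g^i)=0.
$$

For $0<z\le Z$, the argument of $\Gamma$ in (3) is at least $1$, so (3) reads $Z\le z$. This is an equality at $z=Z$ and false for smaller $z$.

For the failure at $z=S(x)$, take two equally likely inputs with deterministic answers. Let $g$ miss one endpoint at $x_0$ and both at $x_1$. Then $S(x_0)=1<3/2=Z$.

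Finally, the non-decreasing concave function $\Gamma\equiv0$ satisfies the hypothesis in its printed direction, because regrets are nonnegative. With this choice, (3) would give $Z\le0$ for every $z>0$, which is false. $\square$
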